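# Pinning or melting of 'place cells' in a restricted Boltzmann machine with one hidden unit: an exponential lower bound on the diffusion time for weakly correlated Ising data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Restricted Boltzmann Machine (RBM) trained on translation-invariant data can form a localized receptive field. Harsh, Tubiana, Cocco and Monasson observed that gradient noise then makes the field diffuse, which restores the symmetry. We prove a limit on this mechanism for their basic model: one binary hidden unit trained on the Ising ring of $N$ sites, with $N$ large and the inverse temperature fixed and sufficiently small. Training starts near a place field and uses fresh samples, the exact model average and constant hyperparameters. The learning rate $\nu\le1$ and the batch size $B$ are arbitrary and may depend on $N$. With probability at least $1-e^{-cN}$, the peak of the weights does not move by a single site in $e^{cN}$ steps, unless the field has first been destroyed. When $\nu N/B$ is small, the field survives throughout. When it is large, the field is destroyed quickly. In between, the field may fade, but none appears elsewhere during that time.

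## I. INTRODUCTION

Neurons exposed to statistically homogeneous stimuli often become selective to a small part of their input space. Sparse coding and similarity matching both produce such receptive fields [2,3], and non-Gaussian input statistics can drive their formation [4,5]. The position of the field is arbitrary, so learning breaks a symmetry of the data. Whether this choice is permanent matters for machine learning, and also for neuroscience, where place fields are seen to drift.

Harsh, Tubiana, Cocco and Monasson [1] studied the question for an RBM trained on the Ising ring. They derived the shape of the field at small inverse temperature $\beta$. In simulations, they found that it keeps its shape and diffuses around the ring under continued training; see also the review [6]. Theories of representational drift describe a similar diffusion along continuous families of equivalent solutions [7–9]. This picture suggests that the symmetry is restored in a time polynomial in the ring size $N$, at least for a suitable noise level.

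On a lattice, however, a localized state may face a Peierls–Nabarro barrier between neighbouring positions [10,11]. A barrier alone does not settle the question. It slows the motion when the noise is weak, but one can strengthen the noise by changing the learning rate or the batch size. The noise then deforms the field, and the dynamics no longer follows the likelihood gradient.

Here we show that, for small $\beta$ and one hidden unit, no constant learning rate $\nu\le1$ and batch size make the field move in subexponential time without destroying it. We give the machine unlimited data and the exact model average. To our knowledge, no lower bound on this time that is uniform in the hyperparameters was previously known.

Several ingredients have precedents. The correction that gradient noise adds to high-dimensional learning dynamics goes back to Saad and Solla [12], and was established on bounded time intervals by Ben Arous, Gheissari and Jagannath [13]. We need it over exponentially long times. Jenkinson and Weinstein [11] traced lattice pinning to terms that wrap around the Brillouin zone. Positivity in Fourier space was used for solitary waves by Albert [14], and Fourier rearrangement by Lenzmann and Sok [15]. Our pinning argument uses these ideas far from equilibrium, under a time-dependent inhibition generated by the noise.

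Section II defines the model, and Section III states the results. They are proved in Section IV and the Appendix. Section V discusses their limits.

## II. RESTRICTED BOLTZMANN MACHINE AND DATA

### A. Definition and log-likelihood

The sites of the ring are labelled by $-N/2<n\le N/2$. The data $v\in\{\pm1\}^N$ have distribution

$$p(v)\propto\exp\Big(\beta\sum_n v_nv_{n+1}\Big).$$

The RBM has one $\pm1$ hidden unit, weights $w\in\mathbb R^N$ and zero fields. Up to a constant, the log-likelihood of $v$ is $\log\cosh\langle w,v\rangle-\sum_n\log\cosh w_n$.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Products and functions of vectors are taken entrywise. Put

$$u=w/\sqrt\beta,\qquad \lambda=|u|^2,\qquad (Au)_n=u_{n+1}+u_{n-1}.$$

For bounded $|u|$, the mean log-likelihood is $\beta^2F(u)+O(\beta^3)$ by Lemma 1 below, where

$$F(u)=\tfrac12\langle u,Au\rangle-\tfrac14\lambda^2+\tfrac14\sum_nu_n^4,\qquad \nabla F=Au-\lambda u+u^3. \tag{1}$$

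The flow $\dot u=\nabla F$ is the small-$\beta$ equation of [1]. We use (1) both on the ring and on $\ell^2(\mathbb Z)$. Since $\langle u,Au\rangle\le2\lambda$,

$$F(u)\le1+\tfrac14\lambda|u|_\infty^2 . \tag{2}$$

Thus bounded weights can score appreciably more than $1$ only by localizing.

### B. Training algorithm

Stochastic gradient ascent with learning rate $\nu\in(0,1]$ and batch size $B\ge1$ reads

$$w^{t+1}=w^t+\frac\nu B\sum_{b=1}^B\Big[v^{t,b}\tanh\langle w^t,v^{t,b}\rangle-\tanh w^t\Big], \tag{3}$$

with independent samples $v^{t,b}\sim p$. As in [1], $\nu$ and $B$ are constant during training. The term $\tanh w^t$ is the exact model average, which the simulations of [1] estimate by sampling.

The natural time and noise level are

$$\tau=ht,\quad h=\nu\beta,\qquad\qquad \theta=\frac{\nu N}{\beta B}.$$

We write $u(\tau)=u^{\lfloor\tau/h\rfloor}$.

## III. LONG-TIME LEARNING OF A PLACE FIELD

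### A. Place fields

For a real, even, exponentially decaying sequence $a$ on $\mathbb Z$, define

$$\hat a(q)=\sum_na_ne^{-inq},\qquad \mu(a)=\min\Big\{\hat a(\pi),\ \inf_{0<q<\pi}\frac{-\hat a'(q)}{\sin q}\Big\}.$$

Thus $\mu(a)\ge0$ means that $\hat a$ is nonnegative and nonincreasing on $[0,\pi]$. A **profile** is such a sequence $\varphi$ with $\mu(\varphi)>0$ and $F(\varphi)>1$. It is placed on the ring by $(P\varphi)_n=\sum_j\varphi_{n+jN}$.

The field computed in [1],

$$\varphi_n=\sqrt2\,k/\cosh(kn),\qquad k=2-\sqrt2,$$

is a profile. Its Fourier transform is a positive multiple of the Jacobi function $\mathrm{dn}$ of nome $e^{-k}$, rescaled to have period $2\pi$. This function is positive, and its derivative is negative on $(0,\pi)$ with simple zeros at the ends. Hence $\mu(\varphi)>0$. Moreover,

- $\sum\varphi_n\varphi_{n+1}=4k^2/\sinh k>2.21$, by telescoping;
- $|\varphi|^2=4k+8\pi^2\sum_{j\ge1}j/\sinh(\pi^2j/k)<2.35$, by Poisson summation;
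- $\sum\varphi_n^4\ge\varphi_0^4+2\varphi_1^4>0.96$.

Therefore $F(\varphi)>1.06$.

We call $u$ **$\delta$-localized** if $|u|_\infty\ge\delta$ and $|u|\le1/\delta$. For small $\delta$ this allows large deformations of the field and a large noisy background. Let $\sigma$ be the first step at which $u^t$ is not $\delta$-localized. We say that the field is destroyed at step $\sigma$. Finally, $u$ is **peaked at $x$** if $|u_x|>|u_n|$ for all $n\ne x$.

### B. Lower bound on the diffusion time

**Theorem 1.** *Fix a profile $\varphi$ and $\delta>0$. There are $\varepsilon,\beta_0>0$ such that, for each $0<\beta\le\beta_0$, some $c>0$ has the following property. Let $N\ge1/c$ and $|u^0-P\varphi|\le\varepsilon$, and let $\nu\in(0,1]$ and $B\ge1$ be arbitrary. With probability at least $1-e^{-cN}$, the vector $u^t$ is peaked at $0$ at every step $t<\sigma$ with $ht\le e^{cN}$.*

Since $h\le1$, this time range includes the first $e^{cN}$ steps. The theorem also covers every starting point that nearly maximizes $F$. Let $F_*=\sup_{\ell^2(\mathbb Z)}F$.

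**Corollary.** *For every $\delta>0$, Theorem 1 remains true with the hypothesis $F(u^0)\ge F_*-\varepsilon$ in place of $|u^0-P\varphi|\le\varepsilon$, and with the initial peak in place of site $0$.*

### C. Three regimes of noise

**Theorem 2.** *For each profile $\varphi$ there is $\theta_0>0$ with the following property. Fix any sufficiently small $\delta$, and then any sufficiently large $\theta_1$. There are $\varepsilon,\beta_0>0$ and, for each $0<\beta\le\beta_0$, a constant $c>0$, such that the following holds with probability at least $1-e^{-cN}$ under the conditions on $N,u^0,\nu,B$ in Theorem 1.*

1. *If $\theta\le\theta_0$, then $u^t$ is $\delta$-localized and peaked at $0$ whenever $ht\le e^{cN}$.*
2. *If $\theta_0\le\theta\le\theta_1$, then whenever $ht\le e^{cN}$, either $u^t$ is peaked at $0$ or $|u^t|_\infty<\delta$.*
3. *If $\theta>\theta_1$, then $h\sigma\le1$, and $u^t$ is peaked at $0$ for all $t<\sigma$.*

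Part 2 also applies after step $\sigma$, so in that regime the field cannot fade and form again at another site. Theorem 1 follows from Theorem 2, because decreasing $\delta$ can only increase $\sigma$.

## IV. THEORETICAL ANALYSIS

At bounded $\theta$, the noise on a single weight is tiny. Its total over the $N$ weights is not, and it changes the inhibition $\lambda$ in (1). We first make this precise. We then show that the field is pinned whenever $\lambda$ is bounded and exceeds $2$ on average, and verify these two conditions for $\theta\le\theta_1$. Strong noise is treated last.

Constants $C$, and those in $O(\cdot)$, do not depend on $\beta,N,\nu,B$. We always take $\beta$ small, and then $N$ large depending on $\beta$.

### A. Small $\beta$ expansion with gradient noise

Define the drift

$$D(u)=\beta^{-3/2}\big(\mathbb E[v\tanh\langle w,v\rangle]-\tanh w\big).$$

**Lemma 1.** *We have $\mathbb Ee^{\langle x,v\rangle}\le e^{|x|^2}$ for all $x$. For fixed $K$, all $|u|\le K$ and all symmetric matrices $H$,*

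$$|D(u)-\nabla F(u)|\le C\beta,\qquad \Big|\frac{\mathbb E[\tanh^2\langle w,v\rangle\,\langle v,Hv\rangle]}{\beta N}-\lambda\frac{\operatorname{tr}H}N\Big|\le C\beta\|H\|_{\rm op}.$$

*Proof.* Put $\zeta=\tanh\beta$. At distance $d$, the covariance matrix $G$ of $v$ has entry $(\zeta^d+\zeta^{N-d})/(1+\zeta^N)$. Hence $G=I+\beta A+O(\beta^2)$ in operator norm, and $\|G\|_{\rm op}\le2$.

For $x\ge0$, the GHS inequality [16] says that the second derivative of $s\mapsto\log\mathbb Ee^{s\langle x,v\rangle}$ is nonincreasing on $s\ge0$. This gives the first claim for $x\ge0$. The general case follows by expanding the exponential, since all spin correlations are nonnegative.

Consider four sites with cyclic gaps $g_1,\dots,g_4$, where $g_4\ge N/4$. Their correlation is $(\zeta^{g_1+g_3}+\zeta^{g_2+g_4})/(1+\zeta^N)$, so their cumulant is $-2\zeta^{g_1+2g_2+g_3}+O(\zeta^{N/4})$. The fourth cumulant tensor is therefore

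$$-2\cdot\mathbf 1_{i=j=k=l}+\Gamma_{ijkl},\qquad \max_i\sum_{jkl}|\Gamma_{ijkl}|\le C\beta.$$

Hölder's inequality now gives

$$\big|\mathbb E[v\langle w,v\rangle^3]-3|w|^2w+2w^3\big|\le C\beta|w|^3,\qquad \operatorname{Var}\langle v,Hv\rangle\le C\operatorname{tr}H^2 .$$

Expand $\tanh y=y-y^3/3+O(|y|^5)$. By the first claim, tested against unit vectors, the remainder contributes $O(|w|^5)$ in Euclidean norm. This proves the estimate on $D$.

Finally, $\mathbb E\tanh^2\langle w,v\rangle=\beta\lambda+O(\beta^2)$ and $\mathbb E\langle v,Hv\rangle=\operatorname{tr}H+O(\beta N\|H\|_{\rm op})$. The covariance of these two factors is $O(\sqrt N\|H\|_{\rm op})$, which is negligible. ∎

To treat all batch sizes together, we reveal the samples one at a time. Give each sample the duration $\Delta=h/B=\beta^2\theta/N$, and put $\alpha=\nu/(B\sqrt\beta)$, so that $\alpha^2N=\theta\Delta/\beta$.

If the $j$th sample $v$ belongs to batch $t$, let $\xi_j$ be $\alpha v\tanh\langle w^t,v\rangle$ minus its mean given the earlier samples. Write $\mathbb E_j$ for this conditional mean, and $S_b$ for the sum of the first $b$ vectors $\xi_j$ in the batch. Then

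$$u^{t+1}=u^t+hD(u^t)+S_B .$$

We stop the process at the first step with $|u^t|>K$. Before that step, Lemma 1 gives

$$\mathbb E_j\langle\xi_j,H\xi_j\rangle=\theta\Delta\Big(|u^t|^2\frac{\operatorname{tr}H}N+O(\beta\|H\|_{\rm op})\Big). \tag{4}$$

**Lemma 2.** *Fix $K,R,\Theta,\beta$. There is $c'>0$ such that the following holds for all $\theta\le\Theta$.*

*(a) Let $x_j$ and $H_j$ be determined by the earlier samples, with $|x_j|,\|H_j\|_{\rm op}\le R$. Over a run of samples of total duration $d$, all partial sums of*

$$\sum_j\langle x_j,\xi_j\rangle\qquad\text{and}\qquad\sum_j\big(\langle\xi_j,H_j\xi_j\rangle-\mathbb E_j\langle\xi_j,H_j\xi_j\rangle\big)$$

*have absolute value at most $\beta$, except with probability $4e^{-c'N/d}$.*

*(b) Except with probability $Ce^{-c'N}$, every batch in a given time window of length $2$ satisfies $\max_b|S_b|^2\le C\theta h+3\beta$.*

*Proof.* The terms of the first sum are conditionally subgaussian, with total variance parameter at most $CR^2\alpha^2d/\Delta=CR^2\theta d/(\beta N)$. Since $|\xi_j|\le2\alpha\sqrt N$, the terms of the second are bounded by $8R\theta\Delta/\beta$. The squares of these bounds add up to $64R^2\theta^3d/N$. The maximal Azuma inequality gives (a).

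For (b), use $|S_b|^2-|S_{b-1}|^2=2\langle S_{b-1},\xi\rangle+|\xi|^2$. Apply (a) to one batch, with $H=I$, and with $x=S_{b-1}$ until $|S|$ first exceeds a radius $R'$. By (4), the claimed bound holds up to and including that sample. If $R'^2>C\Theta+3$, the radius is therefore never exceeded. The window meets at most $3/h$ batches, and $h^{-1}e^{-c'N/h}\le e^{-c'N}$ when $c'N\ge1$. ∎

We will apply Lemma 2 to $O(N)$ choices of $(x_j,H_j)$ on each window $[i,i+2]$, for integers $0\le i\le e^{cN}+1$. For small $c$, all these estimates hold together with probability at least $1-e^{-cN}$. We work on this event and up to this time.

Define

$$\mathcal Lf=\langle\nabla f,\nabla F\rangle+\frac{\theta\lambda}{2N}\operatorname{tr}\nabla^2f .$$

**Lemma 3.** *Let $\theta\le\theta_1$. Fix $O(N)$ functions $f$ whose first three derivatives, as multilinear forms, are bounded on $|u|\le K+1$ uniformly in $f$ and $N$. Up to and including the exit from $|u|\le K$, each step has Euclidean length at most $\eta=C\sqrt\beta$, and*

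$$\Big|f(u(\tau))-f(u(s))-\int_s^\tau\mathcal Lf(u)\Big|\le\eta\qquad(0\le\tau-s\le1). \tag{5}$$

*Proof.* By Lemma 2(b), the intermediate points $u^t+b\Delta D(u^t)+S_b$ lie within $C\sqrt\beta$ of $u^t$. Between two consecutive points, $f$ changes by

$$\langle\nabla f,\Delta D+\xi_j\rangle+\tfrac12\langle\xi_j,\nabla^2f\,\xi_j\rangle+O(\Delta^2+\Delta|\xi_j|+|\xi_j|^3).$$

The remainder is $o(\Delta)$ as $N\to\infty$. Sum over the samples, and use Lemma 2(a), equation (4) and Lemma 1. Evaluating the derivatives at $u^t$ costs $O(\sqrt\beta)$ per unit time. Rounding the endpoints costs $O(h)$. ∎

We will often use the following **barrier principle**. Suppose that $f(u(0))\ge x$, and that $\mathcal Lf\ge y>0$ along the path whenever $x-d\le f\le x$. If $\eta$ is small enough, then $f>x-d$ at all times. Indeed, $f$ enters this band within $O(\eta)$ of its top. By (5), it then gains over each full unit of time spent in the band, and loses at most $\eta$ over a fraction of one.

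### B. Pinning of the receptive field

Consider on $\mathbb Z$ the equation

$$\dot a=(A-\lambda(\tau))a+a^3, \tag{6}$$

where $\lambda(\tau)\in[0,K^2]$ is now a prescribed measurable function. Fix $\gamma>0$ and put

$$\|a\|=\sum_ne^{\gamma|n|}|a_n|,\qquad \mathcal C=\{a\text{ even}:\ \|a\|<\infty,\ \mu(a)\ge0\}.$$

Since $|\sin nq|\le|n|\sin q$ on $[0,\pi]$, the function $\mu$ is Lipschitz for $\|\cdot\|$. Let $*$ denote convolution on the circle with measure $dq/2\pi$. Then (6) becomes

$$\partial_\tau\hat a=(2\cos q-\lambda)\hat a+\hat a*\hat a*\hat a. \tag{7}$$

#### 1. An invariant cone

**Lemma 4.** *(a) Equation (6) preserves $\mathcal C$. For $a\in\mathcal C$ and $n\ne0$,*

$$|a_n|\le a_0-\hat a(\pi),\qquad |a_n|\le2|a|/\sqrt{|n|}. \tag{8}$$

*(b) Suppose that a solution in $\mathcal C$ has $\|a\|\le K_2$ on $[0,1]$ and $a_0(0)\ge\rho>0$. Then $\mu(a(1))\ge m$, where $m>0$ depends only on $K,K_2,\rho,\gamma$.*

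*Proof.* (a) Nonnegative, even functions that are nonincreasing on $[0,\pi]$ are closed under sums and products. They are also closed under convolution, because they are mixtures of indicators of centred arcs. Picard iteration of the Duhamel form of (7) therefore stays in $\mathcal C$.

The first bound in (8) holds because $\hat a-\hat a(\pi)\ge0$. For the second, split $\pi a_n=\int_0^\pi\hat a\cos nq\,dq$ at $q=1/n$, where $n>0$. The first part is at most $\sqrt{\pi/n}\,|a|$ by Cauchy–Schwarz. The second has absolute value at most $2\hat a(1/n)/n$, by the second mean value theorem. Monotonicity gives $\hat a(1/n)\le\sqrt{\pi n}\,|a|$.

(b) Initially $\hat a(0)\ge\rho$ and $|\hat a'|\le K_2/\gamma$. Hence $\hat a\ge\rho/2$ on an interval $[-r,r]$ of controlled length. By (7),

$$\partial_\tau\hat a\ge-(2+K^2)\hat a+\hat a*\hat a*\hat a.$$

If $\hat a\ge y$ on $[-r,r]$, with $r\le\pi$, the convolution is at least $y^3r^2/(8\pi^2)$ on $[-2r,2r]$. A bounded number of doublings, made in total time $1/2$, gives $\hat a\ge m_1>0$ on the whole circle for $1/2\le\tau\le1$. Differentiating (7) in $q\in(0,\pi)$ then gives

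$$\partial_\tau(-\hat a')\ge-(2+K^2)(-\hat a')+2m_1\sin q .$$

Integrate over $[1/2,1]$. ∎

#### 2. Decay of displacements

To first order, a displacement of an even field is an odd perturbation. Such perturbations decay relative to the field, whatever the function $\lambda(\tau)$.

**Lemma 5.** *Let $a\ne0$ solve (6) in $\mathcal C$. Let $\psi$ be odd, with $\|\psi\|<\infty$, and solve $\dot\psi=(A-\lambda+3a^2)\psi$. Put $\tilde\psi(q)=\sum_n\psi_n\sin nq$. If $|\tilde\psi|\le b\,q\,\hat a$ on $(0,\pi)$ at time $s$, then for $\tau\ge s$,*

$$|\tilde\psi(q,\tau)|\le b\,q\,\hat a(q,\tau)\,\exp\Big(-\int_s^\tau\frac{\hat a(\pi,\tau')^3}{\hat a(0,\tau')}\,d\tau'\Big).$$

*Proof.* We have $\partial_\tau\tilde\psi=\mathcal T\tilde\psi$, where $\mathcal T\chi=(2\cos q-\lambda)\chi+3J*\chi$ and $J=\hat a*\hat a$. On odd functions, convolution with $J$ has the kernel $J(q-q')-J(q+q')$ on $(0,\pi)^2$. This kernel is nonnegative, since $J$ decreases with distance on the circle. So the equation obeys a comparison principle on $(0,\pi)$.

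Let $\chi(q)=q\hat a(q)$ on $(-\pi,\pi)$, extended periodically. By (7),

$$\partial_\tau\chi=\mathcal T\chi+U,\qquad U=q\,(\hat a*\hat a*\hat a)-3\,\hat a*\hat a*\chi .$$

Put $f=\hat a\,\mathbf 1_{[-\pi,\pi]}$ and $g=(2\pi)^{-2}f\star f\star f$, where $\star$ is convolution on $\mathbb R$. Using $x(f\star f\star f)=3(xf)\star f\star f$, we get

$$\hat a*\hat a*\hat a=\sum_jg(q+2\pi j),\qquad 3\,\hat a*\hat a*\chi=\sum_j(q+2\pi j)\,g(q+2\pi j).$$

For $0<q<\pi$, only $j=0,\pm1$ contribute. Hence

$$U(q)=2\pi\,[\,g(2\pi-q)-g(2\pi+q)\,].$$

Write $f$ as $\hat a(\pi)\mathbf 1_{[-\pi,\pi]}$ plus a nonnegative, even, nonincreasing remainder. Every term in the resulting expansion of $g$ is even and nonincreasing on $[0,\infty)$, so it contributes nonnegatively to $U$. The triple convolution of the indicator equals $(3\pi-x)^2/2$ on $[\pi,3\pi]$. Keeping only that term gives

$$U(q)\ge\hat a(\pi)^3\,q\ge\frac{\hat a(\pi)^3}{\hat a(0)}\,\chi(q).$$

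The claimed upper bound is therefore a supersolution. Compare it with $\pm\tilde\psi$. ∎

#### 3. Stability over arbitrarily long times

**Proposition 6.** *Fix a profile $\varphi$ and $K,\kappa,L,\delta'>0$. For sufficiently small $\varepsilon,\eta$ and sufficiently large $N$, the following holds for every $\tau_*$. Let $u(\tau)$, $0\le\tau<\tau_*$, be a right-continuous step function with $|u(0)-P\varphi|_\infty\le\varepsilon$, and put $\lambda=|u|^2$. Suppose that*

$$|u|\le K,\qquad\int_s^\tau(\lambda-2)\ge\kappa(\tau-s)-L\quad(s\le\tau), \tag{9}$$

$$\Big|u(\tau)-u(s)-\int_s^\tau\nabla F(u)\Big|_\infty\le\eta\quad(0\le\tau-s\le1). \tag{10}$$

*Then at each time there is $a\in\mathcal C$ with*

$$|a|\le K+1,\qquad\sum_{|n|\ge N/2}|a_n|\le\delta',\qquad|u-Pa|_\infty\le\delta', \tag{11}$$

*and either $a=0$ or $u$ is peaked at $0$.*

*Proof.* All equations below use the function $\lambda(\tau)$ of the given path. Choose $\gamma$ so that $\|\varphi\|<\infty$ and $2e^\gamma\le2+\kappa/4$.

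*Step 1: tails.* Let $a$ solve (6) in $\mathcal C$, with $|a|\le K+1$. By (8), $a_n^2\le\kappa/4$ outside a fixed finite set. Hence $\frac d{d\tau}\|a\|\le(2+\kappa/2-\lambda)\|a\|+C_1$, and (9) gives

$$\|a(\tau)\|\le e^L\big(e^{-\kappa(\tau-s)/2}\|a(s)\|+2C_1/\kappa\big).$$

Set $K_1=\|\varphi\|+4+4e^LC_1/\kappa$ and $K_2=2e^LK_1$. If $\|a(s)\|\le K_1$, then $\|a\|\le K_2$ afterwards, and $\|a(s+T)\|\le K_1-1$ for all large $T$.

*Step 2: small states stay small.* By (9), the propagator of $A-\lambda$ from time $s$ to time $\tau$ has norm at most $e^{L-\kappa(\tau-s)}$ on $\ell^\infty$. Choose $T_0$ with $e^{L-\kappa T_0}\le1/2$. If $|u(s)|_\infty\le\rho$, then (10) and Gronwall's inequality give

$$|u(\tau)|_\infty\le e^{L-\kappa(\tau-s)}\rho+C(\rho^3+\eta)\qquad(\tau-s\le T_0).$$

Choose $\rho$, and then $\eta$, so that the last term is at most $\rho/2$ and $2e^L\rho\le\delta'$. By iteration, $|u|_\infty\le\delta'$ at all later times, and we take $a=0$. We may therefore restrict attention to the times before $|u|_\infty$ first falls to $\rho$.

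*Step 3: one time window.* Take $m\le\mu(\varphi)$ from Lemma 4(b), applied with $\rho/2$. Put $m'=e^{-2-K^2}m/2$ and $\omega=m'^3/K_2$. We next choose a large $T$, then a small $\varepsilon$, then $\eta\le\varepsilon^2$, and finally $N$. We prove by induction that at each multiple of $T$,

$$u=Pa+e,\qquad a\in\mathcal C,\quad\mu(a)\ge m/2,\quad\|a\|\le K_1,\quad|e|_\infty\le\varepsilon. \tag{12}$$

This holds initially. Shift time so that the current window is $[0,T]$. Evolve $a$ by (6), and $e$ by $\dot e=(A-\lambda)e$, so that $|e(\tau)|_\infty\le e^{L-\kappa\tau}\varepsilon$. Regard $e$ as a periodic sequence on $\mathbb Z$, and solve

$$\dot z=(A-\lambda+3a^2)z+3a^2e,\qquad z(0)=0. \tag{13}$$

As long as $|a|\le K+1$, we have $\|a\|\le K_2$ and $\|z\|\le C_T\varepsilon$. Periodization commutes with $A$. On sets bounded in $\|\cdot\|$, it commutes with products up to $o(1)$ as $N\to\infty$. Thus $Pa+e+Pz$ solves (6) on the ring with error at most $C_T\varepsilon^2+o(1)$. By (10) and Gronwall's inequality,

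$$|u-Pa-e-Pz|_\infty\le C_T\varepsilon^2,\qquad|u-Pa|_\infty\le C_T\varepsilon. \tag{14}$$

It follows that

$$|Pa|^2=\langle Pa,u\rangle+\langle Pa,Pa-u\rangle\le K|Pa|+K_2C_T\varepsilon.$$

Since $|a|=|Pa|+o(1)$, this gives $|a|\le K+1/2$. The same computation applies at time $0$ directly from (12). By continuity, the condition $|a|\le K+1$ holds throughout the window.

By (14), $a_0\ge\rho/2$. Lemma 4(b) then gives $\mu(a(\tau))\ge m$ for $\tau\ge1$. For $\tau\le1$, equations (7) and (12) give $\hat a(\pi)\ge m'$. So $\hat a(\pi)\ge m'$ on the whole window. For small $\varepsilon$, equations (8) and (14) show that $u$ is peaked at $0$ and that (11) holds.

*Step 4: the induction.* Split $z=z^++z^-$ into its even and odd parts. The odd part of the source in (13) has norm $\|\cdot\|$ at most $Ce^{-\kappa s}\varepsilon$ at time $s$. For any odd sequence $f$,

$$|\tilde f(q)|\le q\|f\|/\gamma\le q\,\hat a(q)\,\|f\|/(\gamma m').$$

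Lemma 5 and Duhamel's formula therefore give

$$|z^-(T)|_\infty\le C\varepsilon\int_0^Te^{-\omega(T-s)}e^{-\kappa s}ds,$$

with $C$ independent of $T$. Choose $T$ so large that this bound and $|e(T)|_\infty$ are both at most $\varepsilon/4$, and that Step 1 gives $\|a(T)\|\le K_1-1$.

Take $a(T)+z^+(T)$ as the new $a$. For small $\varepsilon$, it has $\mu\ge m-C_T\varepsilon\ge m/2$, and its norm is at most $K_1$. By (14), the new error is at most $\varepsilon/2+C_T\varepsilon^2+o(1)\le\varepsilon$. This restores (12). ∎

For the training dynamics with $\theta\le\theta_1$, condition (10) is (5) for the coordinate functions. We establish (9) by a continuity argument.

Let $[0,\tau_*)$ be the maximal interval, within our time horizon, on which (9) holds. Proposition 6 applies there. In the next two subsections we choose $K,\kappa,L$ and show that, on this interval,

$$\text{condition (9) holds with }K-1\text{ and }L-1\text{ in place of }K\text{ and }L. \tag{15}$$

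A step has length at most $\eta$ and duration $h\le\beta$, so (9) then persists beyond $\tau_*$. Hence $\tau_*$ is the full horizon.

### C. Case of weak noise

#### 1. A bound on the norm

Put $b=|u|_\infty^2$ and $r=\lambda-b$. On the ring or on $\mathbb Z$,

$$\sum_n|u_nu_{n+1}|\le\sqrt{2br}+r,\qquad\lambda^2-\sum_nu_n^4\ge\max(2br,\lambda r). \tag{16}$$

Suppose that $F(u)>1$. From $F\le\lambda-\lambda r/4$ we get $r\le4$. From $F\le\sqrt{2br}-br/2+r$ we get $r\ge F-1$ and $br\le21$. Hence

$$\lambda\le4+\frac{21}{F(u)-1}. \tag{17}$$

#### 2. A regular level of the likelihood

At a critical point $a\in\ell^2(\mathbb Z)$ with $|a|^2>2$, the Hessian of $F$ is the invertible operator $A-|a|^2$ plus a compact operator. By Lyapunov–Schmidt reduction, the values of $F$ at nearby critical points are critical values of a smooth function of finitely many variables. By Sard's theorem and separability, all such values form a null set.

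Choose $\ell\in(1,F(\varphi))$ outside this set, and put $\kappa=(\ell-1)/2$. By (17), we can choose $K$ so that $F\ge1+\kappa$ implies $|u|\le K-1$.

We claim that there is $c_0\in(0,\kappa)$ such that, for $N\ge1/c_0$,

$$\ell-c_0\le F(u)\le\ell\quad\text{and}\quad|u_n|\le\frac{2(K+1)}{\sqrt{|n|}}+c_0\ \ (n\ne0)\qquad\Longrightarrow\qquad|\nabla F(u)|\ge c_0. \tag{18}$$

Otherwise, take counterexamples with $c_0\to0$. Along a subsequence, $u\to a$ pointwise and $\lambda\to\lambda_\infty$. The identity

$$\langle u,\nabla F\rangle=4F-\langle u,Au\rangle \tag{19}$$

gives $\lambda_\infty\ge2\ell>2$. The tail bound in (18), together with $|u|\le K$, gives $u^3\to a^3$ in $\ell^2$. Now $(\lambda-A)u=u^3-\nabla F$, and $\lambda-A$ has a uniformly bounded inverse. Hence $u\to a$ in $\ell^2$. So $a$ is a critical point with $|a|^2>2$ and $F(a)=\ell$, a contradiction.

#### 3. Proof of Theorem 2, part 1

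Set $\theta_0=c_0^2/K^4$, $L=K^2+2$ and $\delta'=c_0/2$. By (8) and (11), the tail bound in (18) holds on $[0,\tau_*)$. Since $\operatorname{tr}\nabla^2F=-(N-1)\lambda$, we have

$$\mathcal LF\ge|\nabla F|^2-\theta\lambda^2/2\ge c_0^2/2$$

whenever $\ell-c_0\le F\le\ell$. Also $F(u^0)>\ell$ for small $\varepsilon$ and large $N$. The barrier principle gives $F\ge1+\kappa$, and hence $|u|\le K-1$.

By (19), $\mathcal L\lambda=2\langle u,\nabla F\rangle+\theta\lambda\ge8F-4\lambda$. Therefore

$$\lambda-2\ge2\kappa-\tfrac14\mathcal L\lambda.$$

Integrating, and using (5) for $f=\lambda$, proves (15).

Finally, (2) gives $|u|_\infty^2\ge4\kappa/K^2$ at all times up to the horizon. Thus $u$ is $\delta$-localized for small $\delta$. After decreasing $\delta'$ below $\delta$, the alternative $a=0$ in Proposition 6 is excluded, so $u$ is peaked at $0$. ∎

### D. Case of moderate noise

Let $\theta_0\le\theta\le\theta_1$. The likelihood may now fall substantially, so we use other test functions.

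#### 1. The norm stays bounded

Put $p_n=u_n^2/\lambda$, $s=1-\sum p_n^2$ and

$$V=\log\lambda-\tfrac34s,$$

cut off smoothly for $\lambda<1$. For $\lambda\ge1$, we bound the three contributions to $\mathcal LV$.

- Along the vector field $Au$, the derivative of $V$ is at most $40\sqrt s$. This follows from $r\le\lambda s$, which with (16) gives $\sum|u_nu_{n+1}|\le3\lambda\sqrt s$, and from $|\langle u^3,Au\rangle|\le\lambda\sum|u_nu_{n+1}|$.
- Along $-\lambda u+u^3$, the derivative is $-2\lambda s+3\lambda\big[\sum p_n^3-(\sum p_n^2)^2\big]$. The bracket equals $\frac12\sum_{n,k}p_np_k(p_n-p_k)^2\le s/2$. So this contribution is at most $-\lambda s/2$.
- Regard $V$ as a function of $\lambda$ and $\sum u_n^4$. Then $\operatorname{tr}\nabla^2V=2N\partial_\lambda V+O(1)$, and the noise contributes $\theta-\frac32\theta(1-s)+O(1/N)$.

For $\lambda\ge6\theta_1$, adding these gives

$$\mathcal LV\le40\sqrt s-\frac{\lambda s}4-\frac\theta2+O(1/N)\le\frac{1600}\lambda-\frac{\theta_0}2+O(1/N).$$

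Choose $\Lambda\ge6\theta_1+(|\varphi|+1)^2$ with $1600/\Lambda\le\theta_0/4$, and set $K=e\sqrt\Lambda+1$. The barrier principle for $-V$ gives $V<\log\Lambda+1$. Hence $|u|\le K-1$.

#### 2. The noise keeps the inhibition above 2 on average

Let $M=((2+A)/4)^j$ and $Y=\langle u,Mu\rangle\le\lambda$. The matrix $M$ is stochastic, and its Fourier symbol is $\cos^{2j}(q/2)$. Therefore

$$\frac{\operatorname{tr}M}N\ge\binom{2j}j4^{-j}\ge\frac1{2\sqrt j},\qquad\langle Mu,(2-A)u\rangle\le\frac{4\lambda}j .$$

Fix $j$ so that $2c_1:=\theta_0/(2\sqrt j)-8/j$ is positive.

For $a\in\mathcal C$, the discrete Fourier transform of $Pa$ is nonnegative, so $\langle MPa,(Pa)^3\rangle\ge0$. By (11), $|M(u-Pa)|_\infty\le\delta'$ and $\sum_n|u_n^3-(Pa)_n^3|\le C\delta'$. Hence $\langle Mu,u^3\rangle\ge-C\delta'$, with $C$ depending only on $K$. It follows that

$$\mathcal LY=2\langle Mu,\nabla F\rangle+\theta\lambda\frac{\operatorname{tr}M}N\ge2(2-\lambda)Y+2c_1\lambda-C\delta'.$$

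Choose $y_0>0$ with $4y_0\le c_1$ and $3y_0\le\langle\varphi,M\varphi\rangle$. Then choose $\delta'<\delta$ with $C\delta'\le c_1y_0$. Whenever $Y\ge y_0$,

$$\mathcal LY\ge2(2-\lambda)Y+c_1\lambda. \tag{20}$$

Use the test function $\log Y$, extended as a smooth increasing function of $Y$ below $y_0$. For $Y\ge y_0$, we have $\mathcal L\log Y=\mathcal LY/Y-O(1/N)$.

For $y_0\le Y\le2y_0$, inequality (20) gives $\mathcal LY\ge4Y$. Initially $Y\ge2y_0$, so the barrier principle keeps $Y$ above $y_0$. Since $\lambda\ge Y$, inequality (20) now gives

$$2(\lambda-2)\ge c_1-\mathcal L\log Y-O(1/N).$$

Integrating with (5) proves (15), with $\kappa=c_1/4$ and $L=\log(K^2/y_0)+2$. All these constants were fixed before $\varepsilon$ and $\eta$. Proposition 6 then proves part 2 of Theorem 2. ∎

### E. Case of strong noise

Take $K=1/\delta$, and let $C_\delta$ bound $|D|$ on $|u|\le K$. Put $g=\varphi_0-\max_{n\ne0}|\varphi_n|$, which is positive by (8). For small $\varepsilon$ and large $N$,

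$$u^0_0-|u^0_n|\ge g/2\quad(n\ne0),\qquad|u^0|_\infty\le W:=\varphi_0+1.$$

We split the range $\theta>\theta_1$ at a constant $\Theta=\Theta(\varphi,\delta,\beta)$, specified in the second case below.

#### 1. The range $\theta_1<\theta\le\Theta$

Put $\tau_1=\min\{1,g/(16C_\delta)\}$, and consider the steps $t\le\sigma$ with $ht\le\tau_1$. Lemma 2(a), applied to the coordinates, gives

$$|u^t-u^0|_\infty\le C_\delta\tau_1+\beta<g/4.$$

So $u^t$ is peaked at $0$. Next,

$$|u^{t+1}|^2-|u^t|^2\ge-2hC_\delta/\delta+\sum_{b=1}^B\Big(2\langle u^t+hD(u^t)+S_{b-1},\xi_b\rangle+|\xi_b|^2\Big),$$

where $\xi_b$ runs over the batch. Before step $\sigma$, we have $|u^t|^2\ge\delta^2$. Summing over the batches, and using (4) and Lemma 2, gives

$$|u^t|^2\ge ht\big(\theta\delta^2/2-2C_\delta/\delta\big)-2\beta.$$

At $t=\lfloor\tau_1/h\rfloor$, the right side exceeds $\delta^{-2}$, provided that $\theta_1$ is large in terms of $\varphi$ and $\delta$. Hence $h\sigma\le\tau_1\le1$.

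#### 2. The range $\theta>\Theta$

Here the field is destroyed before many samples have been seen. We first show that a few samples cannot be combined into a localized vector.

Let $v^1,\dots,v^m$ be independent samples, with $m\le N/4000$. For a fixed unit vector $x\in\mathbb R^m$, put $Z_j=\sum_{i\le j}x_iv^i$. Then

$$|Z_j|^2-N\sum_{i\le j}x_i^2=2\sum_{i\le j}x_i\langle Z_{i-1},v^i\rangle.$$

Stop this martingale when $|Z_j|^2>2N$. By Lemma 1, its absolute value stays below $N/4$, except with probability $2e^{-N/512}$. On that event the stopping never occurs.

Take a union bound over a $1/4$-net of the sphere, of size at most $9^m$. Except with probability $2e^{-N/1000}$, the Gram matrix of the samples is within $N/2$ of $NI$ in operator norm. Every $d=\sum x_iv^i$ then satisfies

$$|d|_\infty\le\sqrt m\,|x|\le\sqrt{2m/N}\,|d|. \tag{21}$$

Choose $s>0$ with $We^{-s}<\delta/2$, and put $t_1=\lceil s/\nu\rceil$. For a small $\varepsilon_1\le1/4000$, set $\Theta=(s+1)/(\beta\varepsilon_1)$. The first $t_1$ steps use

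$$m=Bt_1\le\frac{(s+1)N}{\beta\theta}\le\varepsilon_1N$$

samples. By (3),

$$u^t=u^0+d^t-\nu\sum_{k<t}\beta^{-1/2}\tanh(\sqrt\beta\,u^k),$$

where $d^t$ lies in their span. For $t<\sigma$ with $t\le t_1$, this identity gives $|d^t|\le(s+3)/\delta$. By (21) and the discrete Gronwall inequality,

$$|u^t-(1-\nu)^tu^0|_\infty\le e^{s+1}(s+3)\Big(\frac{\sqrt{2\varepsilon_1}}\delta+\frac\beta{\delta^3}\Big).$$

Choose $\varepsilon_1$ and $\beta_0$ so that the right side is less than $\min\{\delta/2,\ g\delta/(8W)\}$. Since $|u^t|_\infty\ge\delta$, we must have $(1-\nu)^t\ge\delta/(2W)$. The peak of $(1-\nu)^tu^0$ then exceeds all other entries by at least $g\delta/(4W)$, so $u^t$ is peaked at $0$.

Finally, $(1-\nu)^{t_1}\le e^{-s}<\delta/(2W)$. Hence $\sigma\le t_1$, and $h\sigma\le\beta(s+1)\le1$. This proves part 3, and completes the proofs of Theorems 1 and 2. ∎

## V. CONCLUSION

For one hidden unit and weakly correlated Ising data, the diffusion of a place field cannot restore translation symmetry in time subexponential in $N$. Gradient noise acts on all $N$ weights, so the field can survive only if $\nu/B=O(1/N)$. The noise on the few weights that carry the field is then too weak to overcome the lattice.

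This does not contradict the simulations of [1], which show diffusion at $\beta=1$ and $N=100$. Our constants $\beta_0$ and $c$ are not explicit, and lattice effects are known to be very small for wide profiles [11]. The result shows that, in the regime analysed theoretically in [1], the diffusion does not survive the large-$N$ limit.

Several questions remain open. We do not prove a matching upper bound $e^{O(N)}$. For $\theta>\theta_1$, we do not exclude the later reappearance of a field after its destruction. The proof also does not cover large $\beta$, several hidden units, a sampled model average, or time-dependent learning rates. The last case is of particular interest, since a schedule might relocate a field by deliberately melting it and letting it form again.

## APPENDIX: MAXIMIZERS OF THE LIMITING LIKELIHOOD

We prove the Corollary. By (2), (17) and the example in Section III A, we have $1<F_*<\infty$.

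**Compactness.** Let $F(u^k)\to F_*$ in $\ell^2(\mathbb Z)$. By (17) and (2), the norms are bounded and $|u^k|_\infty$ is bounded below. Translate a largest entry to $0$. Along a subsequence, $u^k\to a\ne0$ pointwise and $|u^k|^2\to m$.

Put $E(x)=F(x)+|x|^4/4$. Expanding the quadratic and quartic terms gives $E(u^k)=E(a)+E(u^k-a)+o(1)$. Rescaling $x$ to have squared norm $m$ shows that

$$E(x)\le\frac{|x|^2}m\Big(F_*+\frac{m^2}4\Big)\qquad(|x|^2\le m),$$

with strict inequality when $0<|x|^2<m$. Since $E(u^k)\to F_*+m^2/4$, we must have $|a|^2=m$. So $u^k\to a$ in $\ell^2$, and $a$ is a maximizer.

**Every maximizer is a profile, up to sign and translation.** By (19), a maximizer has $|a|^2\ge2F_*>2$. It solves $(|a|^2-A)a=a^3$, so it decays exponentially, and $\hat a$ is analytic.

Following the method of [15], let $a^\sharp$ be the sequence whose Fourier transform is the symmetric decreasing rearrangement of $|\hat a|$. It has the same norm as $a$. Since $\cos q$ is strictly decreasing on $[0,\pi]$, we have $\langle a,Aa\rangle\le\langle a^\sharp,Aa^\sharp\rangle$, with equality only if $|\hat a|$ is already symmetric decreasing.

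For nonnegative functions on the circle, $\int(f_1*f_2)f_3$ does not decrease when all three are replaced by their symmetric decreasing rearrangements [17]. By duality,

$$\sum_na_n^4=\|\hat a*\hat a\|_{L^2}^2\le\big\||\hat a|*|\hat a|\big\|_{L^2}^2\le\sum_n(a_n^\sharp)^4 .$$

Maximality forces equality throughout. In particular, the phase $\vartheta=\hat a/|\hat a|$ satisfies $\prod_{i=1}^4\vartheta(q_i)=1$ almost everywhere on $\sum q_i\in2\pi\mathbb Z$. Thus $\vartheta(q_1)\vartheta(q_2)$ depends only on $q_1+q_2$, so $\vartheta$ has a single nonzero Fourier coefficient. As $a$ is real, $\vartheta=\pm e^{inq}$.

After a translation and a change of sign, $a\in\mathcal C$ for some $\gamma$. It is a stationary solution of (6), so Lemma 4(b) gives $\mu(a)>0$. Hence $a$ is a profile.

**Proof of the Corollary.** By the two preceding arguments, the maximizers that are profiles form a compact subset of $\ell^2$. Cover it by finitely many balls centred at profiles $\varphi_i$, of radii $\varepsilon_i/2$, where $\varepsilon_i$ is given by Theorem 1.

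Consider ring vectors with $N\to\infty$ and $F(u)\ge F_*-o(1)$. Their norms are bounded by (17). Cutting the ring at a bond with $|u_nu_{n+1}|\le\lambda/N$ gives a maximizing sequence on $\mathbb Z$. Along a subsequence, and up to sign and rotation, $|u-Pa|\to0$ for a maximizing profile $a$.

Therefore, for small $\varepsilon$ and large $N$, the condition $F(u^0)\ge F_*-\varepsilon$ puts $u^0$ within $\varepsilon_i$ of some $P\varphi_i$, up to sign and rotation. The dynamics (3) respects both symmetries, so Theorem 1 applies with the smallest of the finitely many constants. ∎

## REFERENCES

[1] M. Harsh, J. Tubiana, S. Cocco, R. Monasson. 'Place-cell' emergence and learning of invariant data with restricted Boltzmann machines: breaking and dynamical restoration of continuous symmetries in the weight space. arXiv:1912.12942 (2019).

[2] B.A. Olshausen, D.J. Field. Emergence of simple-cell receptive field properties by learning a sparse code for natural images. *Nature* **381**, 607 (1996).

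[3] A.M. Sengupta, M. Tepper, C. Pehlevan, A. Genkin, D.B. Chklovskii. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS* (2018).

[4] A. Ingrosso, S. Goldt. Data-driven emergence of convolutional structure in neural networks. arXiv:2202.00565 (2022).

[5] L. Lufkin, A. Saxe, E. Grant. Nonlinear dynamics of localization in neural receptive fields. arXiv:2501.17284 (2025).

[6] A. Decelle, C. Furtlehner. Restricted Boltzmann machine, recent advances and mean-field theory. arXiv:2011.11307 (2020).

[7] S. Qin, S. Farashahi, D. Lipshutz, A.M. Sengupta, D.B. Chklovskii, C. Pehlevan. Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning. *Nat. Neurosci.* **26**, 339 (2023).

[8] F. Pashakhanloo, A. Koulakov. Stochastic gradient descent-induced drift of representation in a two-layer neural network. arXiv:2302.02563 (2023).

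[9] F. Pashakhanloo, J.A. Zavatone-Veth. Stimulus symmetries can confound representational similarity analyses. arXiv:2605.21324 (2026).

[10] Y.S. Kivshar, D.K. Campbell. Peierls–Nabarro potential barrier for highly localized nonlinear modes. *Phys. Rev. E* **48**, 3077 (1993).

[11] M. Jenkinson, M.I. Weinstein. On-site and off-site bound states of the discrete nonlinear Schrödinger equation and the Peierls–Nabarro barrier. arXiv:1405.3892 (2014).

[12] D. Saad, S.A. Solla. On-line learning in soft committee machines. *Phys. Rev. E* **52**, 4225 (1995).

[13] G. Ben Arous, R. Gheissari, A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030 (2022).

[14] J.P. Albert. Positivity properties and stability of solitary-wave solutions of model equations for long waves. *Comm. Partial Differential Equations* **17**, 1 (1992).

[15] E. Lenzmann, J. Sok. A sharp rearrangement principle in Fourier space and symmetry results for PDEs with arbitrary order. *Int. Math. Res. Not.* (2021).

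[16] R.B. Griffiths, C.A. Hurst, S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.* **11**, 790 (1970).

[17] A. Baernstein II. Convolution and rearrangement on the circle. *Complex Variables Theory Appl.* **12**, 33 (1989).
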